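# Sharp Thresholds for the DSC *p*-Value Bound in Networks of Large Minimum Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DSC method of He, Liang, Chen, Zhao and Liu searches for node sets that minimize an upper bound on a configuration-model *p*-value. The bound is conservative for a fixed set, but the search selects among exponentially many sets. We determine the net effect when the minimum degree $\delta$ is large. For a network with $m$ edges and degrees $d_v$, let $\theta$ solve $2m\theta=\sum_v d_ve^{-\theta d_v}$ and put $W=m\theta^2$. If $\theta\delta\to\infty$ and $W/\ln m\to\infty$, the smallest value of the bound in the configuration model is $e^{-(1+o(1))W}$ with high probability. We also find the optimal threshold as a function of the total degree of the community. On random regular graphs of large fixed degree, the DSC local search itself reaches $e^{-0.8W}$ from every seed, with high probability. Finally, every simple graph with $\theta\delta\to\infty$ and maximum degree $o(m^{1/4})$ contains a set whose bound is at most $e^{-(c_*-o(1))W}$, for an explicit constant $c_*\approx0.11$. A construction shows that $c_*$ is best possible.

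## 1 Introduction

Communities are a basic tool for describing biological, social and technological networks. Random fluctuations also produce dense groups of nodes, so a detected community should come with evidence that it is not an accident. A *p*-value under the configuration model, which preserves every degree, is a natural form of such evidence.

He et al. [1] proved that a node set with total degree $D$ and $k$ internal edges has *p*-value at most

$$B(D,k)=\binom{D}{2k}\binom{m}{k}\Big/\binom{2m}{2k}.$$

Their DSC method minimizes $B$ by local search and reports the result if $B<0.01$. One of their arguments for this objective is that a significance level is easy to choose across data sets.

However, $B$ bounds the *p*-value of a set chosen before the network is seen. Selection makes small values more likely. On the other hand, $B$ can overestimate the true probability by an exponential factor, and this slack might pay for the selection. The question is how large a threshold on $B$ can be while still excluding the communities of a random network.

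In this paper, we answer this question to first order in the exponent, for networks of large minimum degree. The answer is governed by one number $W$ computed from the degree sequence. For $d$-regular networks on $n$ nodes, $W\sim n\ln^2d/(2d)$ as $d\to\infty$. Our contributions are as follows:

- **The optimal threshold.** Under condition (A) of Section 3.1, the smallest value of $B$ in the configuration model is $e^{-(1+o(1))W}$. For sets of total degree $D\sim2ym\theta$ with $0<y<2$, the optimal exponent is $\theta D-D^2/(4m)$ (Theorems 1 and 2).
- **A lower bound for the algorithm.** On random regular graphs of large fixed degree, the local search reaches exponent $0.8W$ from every seed (Theorem 3). A threshold tailored to this search can therefore save at most about a fifth of the exponent.
- **A sharp lower bound without randomness.** Every simple graph that satisfies (A) and has maximum degree $o(m^{1/4})$ contains a set with exponent at least $(c_*-o(1))W$. We construct graphs in which no set does better (Theorems 4 and 5).

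The sets in these lower bounds have even smaller exact *p*-values, so no sharpening of $B$ can restore a constant threshold.

Section 2 reviews related work. Section 3 treats the configuration model and the DSC search. Section 4 treats worst-case networks, and Section 5 concludes.

## 2 Related Work

### 2.1 Significance of a single community

*Fixed communities.* The exact distribution of the internal edge count under the configuration model is known [2]. Madani et al. [3] score groups by binomial tails and compare their scores with $B$ empirically. They also give a union bound over all groups of a given size.

*Selected communities.* Optimization is known to find apparent structure in random graphs [4]. OSLOM [5], the test of Kojaku and Masuda [6], and the method of Palowitch [7] address this through order statistics or simulation. Scan tests for a planted community have been analyzed in models with independent edges [8], [9]. To our knowledge, neither the optimal threshold for $B$ nor the null behavior of the DSC search has been determined before.

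### 2.2 Dense subgraphs

*Random graphs.* First-moment bounds on the expansion of random regular graphs are given in [10], and extremal bisections at large degree are determined in [11]. Densest subgraphs of a given size in dense random graphs are studied in [12]–[14]. Our second-moment argument borrows the restriction to "flat" subgraphs from [12], [13]. Boosting a weak second-moment bound by concentration is due to Frieze [15] and is also used in [14]. Summing the gains of a greedy procedure, as in Section 3.5, appears in [16] for Gaussian matrices.

*Arbitrary graphs.* Sparse $d$-regular graphs always contain a set with $\Omega(n\sqrt d)$ more edges than expected [17]; see [18] for recent progress. On a set containing a constant fraction of the nodes, an excess of order $n\sqrt d$ changes the density by a factor $1+o(1)$, which does not make $B$ exponentially small. The sets that matter here are smaller, and are denser than expected by a constant factor.

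The exponent $n\ln^2d/(2d)$ also governs the number of independent sets of a random regular graph [19]. Equation (4) below explains this connection.

## 3 Methods

### 3.1 Problem statement

Let $G$ have $n$ nodes, $m$ edges, minimum degree $\delta\ge1$ and maximum degree $\Delta$. For a node set $S$, let $D_S$ be its total degree and $k_S$ its number of internal edges. Its *score* is

$$\sigma(S)=-\ln B(D_S,k_S).$$

We write $\mu_S=D_S^2/(4m)$, drop the subscript when the set is clear, and put $h(r)=r\ln r-r+1$. Let $\theta>0$ be the unique solution of $2m\theta=\sum_vd_ve^{-\theta d_v}$, and let $W=m\theta^2$. We consider sequences of degree sequences with $m\to\infty$ and

$$\theta\delta\to\infty,\qquad W/\ln m\to\infty. \tag{A}$$

Then $\theta\le e^{-\theta\delta}\to0$.

For example, suppose that $\delta\to\infty$ and that a fraction $F=\delta^{-o(1)}$ of the half-edges lie on nodes of degree $(1+o(1))\delta$. Then $Fe^{-(1+o(1))\theta\delta}\le\theta\le e^{-\theta\delta}$, so $\theta\sim\ln\delta/\delta$. Condition (A) then holds if $m\ge\delta^2\ln m$.

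### 3.2 The configuration model

The model pairs the $2m$ half-edges uniformly at random. Let $X$ count the edges formed inside a fixed set of $D$ half-edges. Then

$$B(D,k)=\mathbb E\binom Xk=\prod_{i=0}^{k-1}\frac{(D-2i)(D-2i-1)}{2(i+1)(2m-2i-1)}. \tag{1}$$

The factors decrease with $i$. Hence, for fixed $D$, the score is strictly increasing in $k$ once it is positive. We refer to this as *monotonicity*.

Since $D(D-1)\cdots(D-2k+1)\ge(D/e)^{2k}$, we have $(\mu/e^2)^k/k!\le B\le\mu^k/k!$. Therefore

$$k\ln\frac{k}{e\mu}\le\sigma\le k\ln\frac k\mu+2k. \tag{2}$$

Equation (1) and Stirling's formula also give

$$\sigma=k\ln\frac k{e\mu}+o(k)+O(\ln m)\qquad\text{if }k=o(D). \tag{3}$$

Put $c=D-2k$. The event $X=k$ means that $k$ internal edges are present and that no two of the other $c$ half-edges are paired. Thus

$$\mathbb P(X=k)=B(D,k)\,q(m-k,c),\qquad q(m',c)=\prod_{j=0}^{c-1}\Big(1-\frac j{2m'-j}\Big). \tag{4}$$

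So $B$ can be improved by at most the factor $q$, which is the probability that the boundary half-edges form an independent set.

A set and its complement share the same $c$ and the same left side in (4), and $q$ increases with $m'$. Consequently, a set with $D_S\ge m$ scores no more than its complement.

Call a count $Y$ *$\nu$-bounded* if $\mathbb E\binom Yj\le\nu^j/j!$ for all $j$. Expanding $z^Y$ and applying Markov's inequality gives, for $z,r\ge1$,

$$\mathbb Ez^Y\le e^{(z-1)\nu},\qquad\mathbb P(Y\ge r\nu)\le e^{-\nu h(r)}. \tag{5}$$

The count $X$ is $\mu$-bounded. More generally, suppose $Y$ counts the present members of a family $\mathcal P$ of half-edge pairs, and any $j$ disjoint members are all present with probability at most $p^j$. Then $Y$ is $|\mathcal P|p$-bounded.

Finally, under (A) the number of node sets of total degree $D$ is at most

$$e^{\theta D}\prod_v(1+e^{-\theta d_v})\le e^{\theta D+2m\theta/\delta}=e^{\theta D+o(W)}. \tag{6}$$

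### 3.3 The upper bound on the score

**Theorem 1.** *Assume (A) and fix $\varepsilon>0$. With probability $1-e^{-\Omega(W)}$ in the configuration model, every set with $D_S\le m$ and $\sigma(S)\ge0$ satisfies*

$$\sigma(S)\le\theta D_S-\frac{D_S^2}{4m}+\varepsilon W.$$

*Proof.* We first show that every such set satisfies

$$k\le4\sigma+750c^2/m. \tag{7}$$

If $k\ge e^2\mu$, then $\sigma\ge k$ by (2). If $k<e^2\mu$ and $c\ge D/20$, then $k<100e^2c^2/m$. If $c<D/20$, then $D<2.11k$, and the entropy bound gives $\binom Dc\le e^{0.2D}\le e^{0.43k}$. Also $\binom{2m}{2k}\ge\binom mk^2$, and $\binom mk\ge2^k$ because $k\le m/2$. Hence $\sigma\ge(\ln2-0.43)k\ge k/4$. This proves (7).

We have $q(m-k,c)\le e^{-c(c-1)/(4m)}$. By (4) and (6), the expected number of sets with parameters $(D,k)$ is at most $\exp(\theta D-\sigma-c^2/(4m)+o(W))$. There are $e^{o(W)}$ parameter pairs. So with the stated probability, all sets satisfy

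$$\sigma\le\theta D-\frac{c^2}{4m}+\frac{\varepsilon W}2. \tag{8}$$

Substituting $D=c+2k$ and using (7) gives

$$(1-8\theta)\sigma\le\theta c-(1-6000\theta)\frac{c^2}{4m}+\frac{\varepsilon W}2.$$

Since $\sigma\ge0$ and $\theta\to0$, this forces $c=O(m\theta)$ and $\sigma=O(W)$. Then $k=O(W)$ by (7). Therefore $(D^2-c^2)/(4m)=k(c+k)/m=o(W)$, and (8) gives the theorem. ∎

### 3.4 The matching lower bound

We first reduce a general degree sequence to one narrow class of degrees.

**Lemma 1.** *Assume (A) and fix $\eta\in(0,1)$. Eventually there are an integer $t\ge\delta$ and a set $C$ of nodes with degrees in $[t,(1+\eta)t]$ such that*

$$|C|\ge\frac{m\theta}t\,e^{(1-\eta)\theta t}.$$

*Moreover, $m\theta/t\to\infty$ and $m\theta/t=o(W)$.*

*Proof.* For $i\ge0$, let $C_i$ contain the nodes with degree in $[(1+\eta)^i\delta,(1+\eta)^{i+1}\delta)$. Some $C_i$ contributes at least $2^{-i}m\theta$ to $\sum_vd_ve^{-\theta d_v}=2m\theta$. Let $C$ be this class and $t$ its least degree. Then

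$$|C|(1+\eta)te^{-\theta t}\ge2^{-i}m\theta.$$

Since $\theta t\ge(1+i\eta)\theta\delta$ and $\theta\delta\to\infty$, eventually $(1+\eta)2^i\le e^{\eta\theta t}$, uniformly in $i$. This gives the bound on $|C|$.

Now $|C|t\le2m$ implies $\theta t=O(\ln(1/\theta))=O(\ln m)$. The last two claims follow from $m\theta/t=W/(\theta t)$. ∎

We also need Talagrand's inequality for a uniformly random permutation $\pi$ [20, Theorem 5.1]. For a set $\mathcal A$ of permutations, let

$$\operatorname{dist}(\pi,\mathcal A)=\sup_w\min_{\pi'\in\mathcal A}\sum_{i:\pi(i)\ne\pi'(i)}w_i,$$

where $w$ ranges over nonnegative vectors of Euclidean norm 1. Then $\mathbb P(\mathcal A)\,\mathbb P(\operatorname{dist}(\pi,\mathcal A)\ge\tau)\le e^{-\tau^2/16}$.

**Theorem 2.** *Assume (A), and fix $y\in(0,2)$ and $\varepsilon>0$. With probability $1-e^{-\Omega(W)}$ in the configuration model, some set satisfies*

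$$|D_S-2ym\theta|\le\varepsilon m\theta,\qquad\sigma(S)\ge(2y-y^2-\varepsilon)W.$$

This matches Theorem 1, since $\theta D-D^2/(4m)=(2y-y^2)W$ at $D=2ym\theta$.

*Proof.* Fix a small $\eta>0$ and take $C,t$ from Lemma 1. Mark $t$ half-edges at each node of $C$. For $T\subseteq C$, let $X_T$ count the edges that join two marked half-edges of $T$. Put

$$s=\lfloor2ym\theta/t\rfloor,\qquad D=st,\qquad\mu=\frac{D^2}{4m}\sim y^2W,\qquad\Lambda=\ln\frac{|C|}s.$$

Define $r>1$ by $y^2h(r)=2y(1-2\eta)$, and let $k=\lceil r\mu\rceil$. Lemma 1 gives $s=o(W)$ and

$$s\Lambda\ge(1-\eta-o(1))\,2yW\ge\mu h(r). \tag{9}$$

Fix $\gamma>0$ with $\gamma\ln r<\eta^2/64$. Call an $s$-set $S\subseteq C$ *good* if $X_S=k$ and $X_T\le((|T|/s)^2+\gamma)k$ for every $T\subseteq S$. Let $N$ be the number of good sets.

*Step 1: the first moment.* By (3) and (4), $\mathbb P(X_S=k)=e^{-\mu h(r)+o(W)}$. Given this event, the $k$ edges form a uniformly random partial matching of the $D$ marked half-edges of $S$. Any $j$ disjoint pairs are all present with probability at most $\big(k/\binom{D-2k}2\big)^j$.

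So if $|T|=\alpha s$, then $X_T$ is $(\alpha^2+o(1))k$-bounded. By (5), it exceeds $(\alpha^2+\gamma)k$ with probability $e^{-\Omega(W)}$, uniformly in $\alpha$. There are only $2^s=e^{o(W)}$ subsets $T$. Hence

$$\mathbb EN=\binom{|C|}se^{-\mu h(r)+o(W)}.$$

*Step 2: the second moment.* Condition on $S$ being good and on its $k$ internal marked edges. Let $S'\subseteq C$ be an $s$-set with $|S\cap S'|=\alpha s$, and put $Y=X_{S'}-X_{S\cap S'}$. This counts the present members of a family of at most $(1-\alpha^2)D^2/2$ pairs.

Call a half-edge *outer* unless it is a marked half-edge of $S$. Each pair in the family has an outer end, and the conditional law is invariant under permutations of the outer half-edges. Test $j\le D/2$ disjoint pairs in turn. At each test, the outer end is one of at least $2m-2D$ equally likely partners of the other end. So all $j$ pairs are present with probability at most $(2m-2D)^{-j}$, and $Y$ is $(1-\alpha^2+o(1))\mu$-bounded.

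If $S'$ is good, then $Y\ge(1-\alpha^2-\gamma)k$. By (5) with $z=r$, this has conditional probability at most

$$\exp\big(-(1-\alpha^2)\mu h(r)+\gamma k\ln r+o(W)\big).$$

The fraction of $s$-subsets of $C$ that meet $S$ in $\alpha s$ nodes is at most $2^se^{-\alpha s\Lambda}$. Summing over $\alpha\in\{0,1/s,\dots,1\}$ and using (9),

$$\frac{\mathbb EN^2}{(\mathbb EN)^2}\le\sum_\alpha e^{-\alpha s\Lambda+\alpha^2\mu h(r)+\gamma k\ln r+o(W)}\le e^{\eta^2k/64+o(W)}.$$

Let $X^*$ be the maximum of $X_S$ over all $s$-subsets of $C$. By the Cauchy–Schwarz inequality, $\mathbb P(X^*\ge k)\ge e^{-\eta^2k/64-o(W)}$.

*Step 3: concentration.* Generate the graph by permuting the half-edges and pairing consecutive positions. Let $\mathcal A=\{X^*\le(1-\eta)k\}$. If $X^*(\pi)\ge k$, then $2k$ positions of $\pi$ witness this. Every member of $\mathcal A$ differs from $\pi$ in at least $\eta k$ of these positions, so $\operatorname{dist}(\pi,\mathcal A)\ge\eta k/\sqrt{2k}$. Talagrand's inequality gives

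$$\mathbb P(\mathcal A)\,\mathbb P(X^*\ge k)\le e^{-\eta^2k/32},$$

and hence $\mathbb P(\mathcal A)=e^{-\Omega(W)}$.

Outside $\mathcal A$, some set has $D\le D_S\le(1+\eta)D$ and $k_S\ge(1-\eta)k$. As $\eta\to0$, the number $r$ tends to the solution $r_0>e$ of $h(r_0)=2/y$. The resulting lower bound on $\sigma(S)/W$ from (2) tends to

$$y^2r_0(\ln r_0-1)=y^2(h(r_0)-1)=2y-y^2.$$

A sufficiently small $\eta$ completes the proof. ∎

**Corollary 1.** *Assume (A) and fix $\varepsilon>0$. With probability $1-e^{-\Omega(W)}$ in the configuration model,*

$$(1-\varepsilon)W\le\max_S\sigma(S)\le(1+\varepsilon)W.$$

*If also $\Delta^4=o(m)$, this statement and Theorems 1 and 2 hold for a uniformly random simple graph with the given degrees.*

*Proof.* The parabola in Theorem 1 has maximum $W$, and sets with $D_S>m$ are handled by taking complements. The lower bound is Theorem 2 with $y=1$.

When $\Delta^4=o(m)$, McKay [21] showed that the pairing is simple with probability $e^{-\rho-\rho^2+o(1)}$, where $\rho=\sum_vd_v(d_v-1)/(4m)\le\Delta/2$. Eventually $\theta\ge1/\Delta$, so $W\ge m/\Delta^2\gg\Delta^2$. Conditioning on simplicity therefore multiplies failure probabilities by only $e^{o(W)}$. ∎

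### 3.5 The DSC method

Corollary 1 leaves open whether a local search can find such sets. The search of [1] starts from a *seed*, which is a node together with its neighbors. At each step it takes the best move among deleting a node and adding a node adjacent to the current set. It stops when the gain in score is nonpositive or falls below a fixed threshold $\beta\ge0$. We evaluate $B$ exactly and allow ties to be broken arbitrarily.

**Theorem 3.** *For every $\beta\ge0$ there is $d_0$ such that the following holds for each fixed $d\ge d_0$. With probability tending to 1 as $n\to\infty$, the search on a random $d$-regular graph returns a set with $\sigma(S)\ge0.8W$ from every seed. This holds both for the configuration model and for uniformly random simple graphs.*

*Proof.* For fixed $d$, the pairing is simple with probability bounded away from zero, so we work in the configuration model. In this proof, asymptotic notation refers to $n\to\infty$ followed by $d\to\infty$. Put

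$$L=\ln d,\qquad\eta=10^{-3},\qquad x_0=e^{-L^{2/3}},\qquad x_1=(1-\eta)L/h(3).$$

For a set of size $s\ge1$, write $x=sd/n$ and $r=k_S/\mu_S$. Then $\mu_S=sx/2$, and the average internal degree is $xr$.

For $x\le x_1$, define $u=u(x)\ge3$ by $xh(u)=(1-\eta)L$. The product $xu$ increases with $x$ and is at most $3L$. For $x\ge x_0$, we have $\ln u=O(L^{2/3})$, and so $xu\ge(1-\eta)L/\ln u=\Omega(L^{1/3})$. Let $j(s)=\lceil xu\rceil$ if $x\ge x_0$, and $j(s)=1$ otherwise.

*Step 1: no small set is too dense.* With high probability, all sets with $x\le x_1$ and $r\ge1$ satisfy

$$xh(r)\le2(1+\eta)\ln(d/x). \tag{10}$$

Indeed, by (5) the expected number of exceptions is at most $\sum_s(e(s/n)^\eta)^s$. For large $d$, the term for $s$ is at most $2^{-s}$ and tends to zero as $n\to\infty$.

If $xr\ge1$ and $r\ge e^2$, then $h(r)\ge r\ln r/2$ and $\ln r\ge\max(2,\ln(1/x))$. In that case (10) gives $xr\le5+5L/\max(2,\ln(1/x))$. It follows in all cases that

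$$xr=O(L)\ \text{ for }x\le x_1,\qquad xr=O(L^{1/3})\ \text{ for }x<x_0. \tag{11}$$

*Step 2: every small set can be extended.* With high probability, every set with $x\le x_1$ is joined by at least $j(s)$ edges to some outside node. For $x<x_0$, this follows from (11), since $xr<d$.

For $x\ge x_0$, condition on the number $c$ of edges leaving the set. By (11), we need only consider $c=sd(1-O(L/d))$. The outside ends of these edges form a uniform $c$-subset of the $(n-s)d$ outside half-edges. This is the law of independent selection with probability $p=c/((n-s)d)$, conditioned on an event of probability at least $1/(nd+1)$. Here $dp=x(1+O(L/d))$. For $j=j(s)$, Stirling's formula gives

$$\mathbb P(\operatorname{Bin}(d,p)=j)=(1+o(1))\frac{e^{-x}x^j}{j!}\ge e^{-xh(u)-O(L^{2/3})}\ge d^{-1+\eta/2}.$$

So the set fails with probability at most $(nd+1)\exp(-(n-s)d^{-1+\eta/2})$. There are only $\exp(O(nL^2/d))$ sets to consider, so a union bound applies.

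From now on, we fix a graph with the properties in Steps 1 and 2.

*Step 3: deletions do not slow the growth.* A seed is connected and has size $s_0$ with $2\le s_0\le d+1$. For large $n$, its score is positive by (2), so all later scores are positive.

For $s\ge s_0$, let $k_s$ be the number of internal edges when the search first reaches size $s$. Scores increase, so by monotonicity every later set of size $s$ has at least $k_s$ edges. The move that first reaches size $s+1$ is a best addition. Step 2 therefore gives, while $x\le x_1$,

$$k_{s+1}\ge k_s+j(s). \tag{12}$$

In particular $k_s\ge s-1$, so $xr\ge1$ for all visited sets of size at least $s_0$ in this range.

*Step 4: the search does not stop while $x\le x_1$.* By (1),

$$\frac{B(D+d,k+j)}{B(D,k)}\le\Big(1+\frac d{D-2k}\Big)^{2k}\Big(\frac{(D+d)^2}{4mk}\Big)^j.$$

By (11), adding a node with $j(s)$ edges into the set thus gains at least

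$$j(s)\ln\frac r{(1+1/s)^2}-xr-o(1). \tag{13}$$

If this is positive, additional edges only help, by monotonicity. We show that (13) exceeds $\beta$.

If $s\le d+1$, then $r\to\infty$ as $n\to\infty$, and the claim follows. If $s>d+1$ and $x<x_0$, then $r\ge1/x$, so (13) is at least $L^{2/3}-O(L^{1/3})$.

Now let $x_0\le x\le x_1$. Positivity of the score and (3) give $r\ge e-o(1)\ge2.7$. By (10), $h(r)\le2.05h(u)$. Put $R=2.1u-2.2$. The inequality $h(R)\ge2.05h(u)$ holds at $u=3$, and it persists for $u\ge3$ because $2.1\ln R\ge2.05\ln u$. Hence $r\le R$.

The function $u\ln r-r$ is concave in $r$. At $r=2.7$, it is at least $0.09u$. At $r=R$, it equals $u(\ln R-2.1+2.2/u)$, where the bracket increases for $u\ge3$ and exceeds $0.04$ at $u=3$. So (13) is at least $0.04xu-o(1)=\Omega(L^{1/3})$.

*Step 5: the score attained.* The search reaches size $\lfloor x_1n/d\rfloor$. At that point, (12) and integration by parts give

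$$k\ge(1-o(1))\frac nd\int_0^{x_1}xu\,dx=(1-o(1))\,\mu\,\big(3+h(3)^2I\big),\qquad I=\int_3^\infty\frac{du}{h(u)^2}.$$

The integrand of $I$ is convex, so the midpoint rule gives a lower bound. Steps of $1/2$ on $[3,5]$, of $1$ on $[5,10]$ and of $2$ on $[10,20]$ yield

$$I>0.3997+0.0927+0.0179>0.51.$$

Since $h(3)^2=1.6791\ldots$, we obtain $r\ge3.856$. Also $\theta\sim L/d$, so $\mu\sim(1-\eta)^2W/h(3)^2$. By (2),

$$\sigma\ge3.856(\ln3.856-1)\,\mu\ge(0.801-o(1))W.$$

Later moves only increase the score. ∎

## 4 Worst-Case Networks

We now ask how small the best score can be in any network, random or not. For $a\ge0$, define

$$\kappa(a)=\inf_{z>1}\frac{1+(z-1)a}{\ln z}.$$

Then $\kappa(0)=0$. For $a>0$, we have $\kappa(a)=au$, where $u>1$ solves $ah(u)=1$. Let

$$K(a,b)=a^2+2b\kappa(a),\qquad c_*=\sup_{a,b>0}K(a,b)\ln\frac{K(a,b)}{e(a+b)^2}.$$

The choice $a=1/h(9)$, $b=0.18$ shows that $c_*>0.11$. Numerically $c_*\approx0.111$, although the proofs do not use this estimate.

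### 4.1 A lower bound for every network

**Theorem 4.** *Every sequence of simple graphs with $\theta\delta\to\infty$ and $\Delta^4=o(m)$ satisfies $\max_S\sigma(S)\ge(c_*-o(1))W$.*

*Proof.* The assumptions imply (A), since eventually $W\ge m/\Delta^2$. We use a standard device from discrepancy theory: take a random set, and add the nodes that have unusually many neighbors in it.

Fix $a,b>0$ with $K(a,b)>e(a+b)^2$, and fix a small $\eta>0$. Take $C,t$ from Lemma 1, and define $u>1$ by $ah(u)=1-2\eta$.

Put each node into $A$ independently with probability $p=a\theta$. The variances of $D_A$ and $k_A$ are at most $2m\Delta p$ and $mp^2+2m\Delta p^3$, respectively. Since $\Delta=o(m\theta)$, with high probability $D_A\sim2am\theta$ and $k_A\sim a^2W$.

Call a node of $C$ *rich* if it lies outside $A$ and has at least $j=\lceil ua\theta t\rceil$ neighbors in $A$. Since $\theta\to0$ and $\theta t\to\infty$, each node of $C$ is rich with probability at least

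$$(1-p)\,\mathbb P(\operatorname{Bin}(t,p)=j)=e^{-(1-2\eta+o(1))\theta t}.$$

By Lemma 1, the expected number of rich nodes is $\omega(m\theta/t)$, and $m\theta/t\ge m/\Delta^2\gg\Delta^2$. Richness is independent for nodes at distance greater than two, so the variance is at most $\Delta^2+1$ times the mean. By Chebyshev's inequality, with high probability there are at least $\lfloor2bm\theta/t\rfloor$ rich nodes.

Adding exactly this many to $A$ gives a set with

$$\mu_S\le(a+(1+\eta)b+o(1))^2W,\qquad k_S\ge(a^2+2abu-o(1))W.$$

Apply (2), let $\eta\to0$, and take the supremum over $a$ and $b$. ∎

### 4.2 A construction that attains the bound

In the following networks, low-degree nodes are attached to hubs. There are so few hubs that choosing them cleverly gains nothing to first order, so the procedure of Theorem 4 is optimal.

**Theorem 5.** *There is a sequence of simple graphs with $\theta\delta\to\infty$, $\Delta^4=o(m)$ and $\max_S\sigma(S)\le(c_*+o(1))W$.*

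*Proof.* Let $d\to\infty$ and $F=1/\lceil\ln d\rceil$. For each $d$, take $m$ suitably divisible and sufficiently large in terms of $d$. Give $2mF$ half-edges to *low* nodes of degree $d$, and the rest to *hubs* of degree $d^2$. By Section 3.1, $\theta\sim\ln d/d$. There are at most $2m/d^2=o(W)$ hubs, and hence $e^{o(W)}$ sets of hubs.

First, pair the low half-edges with distinct, uniformly random hub half-edges. Then pair the remaining $2m(1-2F)$ hub half-edges uniformly. Put $\lambda=1/(1-2F)$, which tends to 1.

Let $S$ consist of a set $A$ of hubs of total degree $2am\theta$, together with low nodes of total degree $2bm\theta$. Then $k_S=k_A+Y$, where $Y$ counts the edges between the two parts. The hypergeometric count $Y$ is $2\lambda abW$-bounded. Given the first stage, $k_A$ is $\lambda a^2W$-bounded. Hence $\mathbb Ez^{k_S}\le e^{(z-1)\lambda\mu_S}$ for $z\ge1$, where $\mu_S=(a+b)^2W$.

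Apply Markov's inequality with the best $z$ for each set, followed by a union bound using (6). With high probability, for all $S$ and all $z\ge1$,

$$\begin{aligned}k_A\ln z&\le(z-1)\lambda a^2W+o(W),\\ Y\ln z&\le2(z-1)\lambda abW+2bW+o(W),\\ k_S\ln z&\le(z-1)\lambda\mu_S+2(a+b)W+o(W).\end{aligned}\tag{14}$$

The error terms do not depend on $S$ or $z$.

Take graphs satisfying (14), and let $S$ maximize the score, with $D_S\le m$. Since $c_*>0.1$, we may assume $\sigma(S)\ge W/10$. Pass to a subsequence on which $a$ and $b$ converge in $[0,\infty]$.

*Case 1: $a+b\to\infty$.* The last line of (14), with $z$ fixed near 1, gives $k\le1.1\mu$ eventually. Then $2k/D\le0.55$. Since $\ln(1-w)\ge-1.5w$ on $[0,0.55]$, equation (1) gives

$$B\ge\frac{(e^{-0.825}\mu)^k}{k!}\ge\frac{(e^{0.175}/1.1)^k}{e\sqrt k}\ge\frac1{e\sqrt m}.$$

So $\sigma(S)\le O(\ln m)$, a contradiction.

*Case 2: $a+b\to0$.* The last line of (14) with $z=e$ gives $k=o(W)$. If $k\ge\mu$, the same line with $z=k/\mu$ gives $k\ln(k/\mu)=o(W)$. In either case, (2) gives $\sigma(S)\le o(W)$, a contradiction.

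*Case 3: $a+b$ has a finite positive limit.* Now let $a,b$ denote the limits. The first two lines of (14) give $k\le(K(a,b)+o(1))W$. In particular $k=o(D)$, so (3) gives

$$\sigma(S)=k\ln\frac k{e\mu}+o(W).$$

This forces $k>e\mu$, which rules out both $a=0$ and $b=0$. The expression increases with $k$ in this range, so $\sigma(S)\le(c_*+o(1))W$.

It remains to make the graphs simple. For each $d$, the expected number of loops and parallel pairs is bounded as $m\to\infty$. We may therefore choose a graph that satisfies (14) and has $O_d(1)$ such defects. Remove each defect by a degree-preserving switch with a distant edge that is not a loop. One switch changes every $k_S$ by at most 2, and so by (1) it changes every score by $O(\ln m)$. For $m$ large enough in terms of $d$, the total change is $o(W)$ and $\Delta^4=o(m)$. ∎

## 5 Conclusion

For networks satisfying (A), the threshold at which the bound of He et al. excludes all communities of the configuration model is $e^{-(1+o(1))W}$. On random regular graphs of large degree, the DSC search attains at least $0.8$ of this exponent. When also $\Delta^4=o(m)$, every simple graph contains a set attaining a fraction $c_*-o(1)$ of it, and this constant cannot be increased.

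These results are asymptotic and require large minimum degree. The sharp threshold for small degrees, and the exact constant reached by the DSC search, remain open.
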